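# A Fast Algorithm for Directed Steiner Trees with Few Leaves

Claude

*Autonomous unpublished manuscript*

**Summary.** Kou, Markowsky and Berman bounded the error of their undirected Steiner tree heuristic in terms of the number $l$ of leaves of an optimal tree. We ask what a small value of $l$ is worth in a directed graph with $n$ vertices, $m$ arcs, nonnegative lengths and any number of terminals. We give an algorithm that replaces the instance by one with at most $K$ terminals in time $O(m+n\log n)$ and then solves the new instance. For $l\ge2$ and $K\ge3(l-1)$, its worst case ratio is exactly $1+\frac{2(l-1)}{K+2(l-1)}$. Given an upper bound $l\ge2$ and $0<\varepsilon\le2/3$, a variant finds a tree within $1+\varepsilon$ of optimal in time $O\big((9/\varepsilon)^{2(l-1)}(m+n\log n)\big)$. Finding an optimal tree is fixed-parameter tractable in $l$ on acyclic graphs, but is W[1]-hard on graphs that become acyclic after the deletion of one arc.

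## Introduction

Let $G=(V,E,d)$ be a directed graph with $n$ vertices, $m$ arcs and a nonnegative length function $d$. We are given a *root* $r$, from which every vertex is reachable, and a nonempty set $S\subseteq V\setminus\{r\}$ of *terminals*. Put $S^+=S\cup\{r\}$. An *arborescence* is a rooted tree whose arcs point away from its root. A *Steiner tree* is an arborescence in $G$ with root $r$ that contains $S$ and has all its leaves in $S$. It is *minimal* if its total length has the least possible value, $D_{\rm MIN}$.

The *branching number* of a Steiner tree $T$ is
$$b(T)=\sum_{v\in V(T)\setminus S^+}\big(\operatorname{out}_T(v)-1\big),$$
where $\operatorname{out}_T$ denotes out-degree. A tree with $l$ leaves has $b(T)\le l-1$, however many terminals it contains. An arc $(u,v)$ *enters* a set $X$ if $u\notin X$ and $v\in X$. A family of sets is *laminar* if any two members are disjoint or nested. Additions, subtractions and comparisons of lengths take unit time.

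For undirected graphs, Kou, Markowsky and Berman [1] showed that a minimum spanning tree of the distances between terminals leads to a solution within $2(1-1/l)$ of optimal, where $l$ counts the leaves of an optimal tree. Mehlhorn [2] obtained this guarantee in time $O(m+n\log n)$. In a directed graph, the same method can lose a factor $l$. To see this, join $r$ to a nonterminal $v$ by an arc of length 1, join $v$ to $l$ terminals by arcs of length 0, and add a direct arc of length 1 from $r$ to each terminal.

The known bounds for the directed problem are mostly stated in terms of $|S|$. Exact solution takes time exponential in $|S|$ [3, 4]. The ratio $O(|S|^\delta)$ is attainable in polynomial time for fixed $\delta>0$ [5], the ratio $O(\log^2|S|/\log\log|S|)$ in quasi-polynomial time [6], and the ratio $O(\log|S|)$ in polynomial time on planar graphs [7]. In terms of $l$, guessing the branching vertices gives an exact algorithm with time $n^{l+O(1)}$.

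The closest earlier work is that of Dvořák et al. [8], whose parameter is the number $p$ of nonterminals in an optimal tree. For undirected graphs they achieve $1+\varepsilon$ in time $2^{O(p^2/\varepsilon^4)}n^{O(1)}$, and in the metric closure one may take $p\le l$. They also give a scheme for directed graphs with unit lengths, where $p$ is not bounded in terms of $l$. For directed graphs with general lengths, they prove that achieving any ratio depending only on $p$ is W[1]-hard. Watel et al. [9] treat the number of branching vertices as a constraint on the output. We restrict only the tree with which the output is compared.

We show that few leaves make the directed problem easy to approximate. Theorems 1 and 2 determine the exact loss of a reduction to $K$ terminals when $K\ge3(l-1)$. Theorem 3 gives a deterministic approximation scheme which, for fixed $l$ and $\varepsilon$, runs within the time bound of Dijkstra's algorithm. A corollary replaces $|S|$ by $l$ in the three ratios quoted above. Theorems 4 and 5 concern exact solution. The algorithms of Theorems 1, 3 and 5 need only a bound on $b(T)$, so branching at terminals is free.

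Several ingredients are borrowed. The plan of reducing the terminal set and then solving exactly appears in [8]. There it is carried out by contraction, which in a directed graph can create false paths. We instead discount the arcs by a selected part of the dual solution of a spanning arborescence problem. Dual methods for directed Steiner trees go back to Wong [10], and distances from the nearest terminal are the basis of [2]. Lemma 1(i) is a form of Steel's theorem on greedy selection in trees [11].

## Approximation Algorithm

Let $\pi(v)$ be the distance from $S^+$ to $v$, and put
$$d_\pi(u,v)=d(u,v)+\pi(u)-\pi(v)\ge0.$$
Since $\pi$ vanishes on $S^+$, every arc set $F$ satisfies
$$d_\pi(F)=d(F)+\sum_{v\notin S^+}\big(\operatorname{out}_F(v)-\operatorname{in}_F(v)\big)\pi(v).\tag{1}$$

Apply the contraction algorithm for minimum spanning arborescences [12] to $(V,E,d_\pi)$. It yields a laminar family $\mathcal L$ of subsets of $V\setminus\{r\}$, consisting of the singletons and the contracted sets, and weights $y_X\ge0$ with the following standard properties.

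**(a)** For every arc, the total weight of the members of $\mathcal L$ that it enters is at most its $d_\pi$-length. The arc is called *tight* if equality holds.

**(b)** Every $X\in\mathcal L$ is strongly connected by the tight arcs inside it, and every vertex is reachable from $r$ by tight arcs.

Each vertex is reachable from $S^+$ by a path of $d_\pi$-length zero. Hence, by (a), every member of positive weight contains a terminal.

For $R\subseteq S$, let $f(R)$ be the total weight of the members that meet $R$, and let $\mathcal L_R$ be the family of members that avoid $R$. Thus $\mathcal L_R$ has total weight $f(S)-f(R)$. Define
$$d_R(u,v)=d_\pi(u,v)-\sum\{y_X: X\in\mathcal L_R,\ (u,v)\text{ enters }X\}\ge0.$$

The graph $G_R$ has two layers. The *lower* layer is $(V,E)$ with lengths $d_R$. The *upper* layer is a disjoint copy of $G$, with vertices $v^\circ$ and the original lengths $d$. For every $s\in S^+$ there are *links* $(s,s^\circ)$ and $(s^\circ,s)$ of length zero. We write $d_R$ for the lengths on all of $G_R$, and $\hat d$ for the lengths obtained by using $d_\pi$ on the lower layer instead.

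The lower layer offers discounts but, by (1), overcharges for branching at nonterminals. The upper layer allows branching at its true price and offers no discounts.

**Algorithm A**

INPUT: $G$, $r$, $S$ and a positive integer $K$

OUTPUT: a Steiner tree $T_A$, whose length we denote by $D_A$

*Step 1.* Compute $\pi$ and $d_\pi$.

*Step 2.* Compute $\mathcal L$ and the weights $y_X$.

*Step 3.* Order the terminals as $s_1,s_2,\ldots$, each time choosing one that increases $f$ the most. Let $R_j$ consist of the first $\min(j,|S|)$ terminals, and set $R=R_K$.

*Step 4.* Find a shortest arborescence $U$ in $G_R$ with root $r$ that contains $R$.

*Step 5.* Let $\Gamma$ be the graph on $V\cup V(U)$ formed by the arcs of $U$ and all lower arcs of $d_R$-length zero. Find a spanning arborescence $B$ of $\Gamma$ with root $r$ and least $\hat d$-length.

*Step 6.* Repeatedly delete leaves of $B$ that are not in $S$. Identify each $v^\circ$ with $v$, and output a Steiner tree contained in the resulting subgraph of $G$.

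Ties may be resolved arbitrarily. Lemma 2 below shows that Steps 5 and 6 are well defined.

Steps 1, 2 and 5 take time $O(m+n\log n)$ by [13, 14], and Step 6 takes linear time. For Step 3, regard the members of $\mathcal L$ that contain terminals as a forest. Link each nonleaf node to a child from which a heaviest downward path starts. This divides the forest into paths ending at terminals. Sorting these paths by decreasing weight, with higher paths first in a tie, gives a greedy order in time $O(n\log n)$.

The lengths $d_R$ are obtained in linear time from prefix sums and nearest common ancestors in the forest of $\mathcal L$ [15]. Step 4 then takes time $O(3^{|R|}n+2^{|R|}(m+n\log n))$ by [4]. The total is therefore $O(3^Kn+2^K(m+n\log n))$.

## Example

Take a root $\rho$, nonterminals $v,w$ and terminals $t,g,t',g'$. The arcs are those in the table, together with copies of the last four in which $t',g'$ replace $t,g$.

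| arc | $(\rho,v)$ | $(\rho,w)$ | $(v,t)$ | $(w,g)$ | $(t,g)$ | $(g,t)$ |
|---|---|---|---|---|---|---|
| $d$ | 2 | 2 | 0 | 1 | 1 | 1 |
| $d_\pi$ | 0 | 0 | 2 | 3 | 1 | 1 |
| $d_R$ for $R=\{g,g'\}$ | 0 | 0 | 1 | 3 | 1 | 0 |

A Steiner tree pays at least 2 to leave $\rho$ and 1 to enter each of $g,g'$. The only one of length 4 is the union of the paths $\rho,v,t,g$ and $\rho,v,t',g'$.

Step 2 gives weight 1 to $\{t\}$, $\{g\}$, $\{t,g\}$ and their primed counterparts. With $K=2$, Step 3 may select $R=\{g,g'\}$.

Reaching $R$ in $G_R$ costs at least 4. Indeed, if an upper arc out of $\rho^\circ$ is used, it costs 2 and each of $g,g'$ costs at least 1 more. Otherwise each of $g,g'$ costs at least 2. Step 4 may therefore choose the tree of length 4 through $\rho^\circ,w^\circ,g^\circ,g'^\circ$. The only arcs of $\Gamma$ entering $t$ and $t'$ are then $(g,t)$ and $(g',t')$, and the output has length 6.

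## Worst Case Performance of Algorithm A

Put $a_j=f(R_j)-f(R_{j-1})$. The amount that a terminal adds to $f$ can only decrease as the set grows. Hence $a_1\ge a_2\ge\cdots\ge0$, and adding a terminal to a superset of $R_K$ increases $f$ by at most $a_{K+1}$.

**Lemma 1.** *Let $Q\subseteq S$.*

(i) *$f(Q)\le a_1+\cdots+a_{|Q|}$.*

(ii) *Every $R\subseteq S$ has a subset $R'$ with $|R'|\le|Q|$ such that each member of $\mathcal L$ meeting both $Q$ and $R$ also meets $R'$.*

*Proof.* (i) Suppose that $R_j\subsetneq Q$ and $s=s_{j+1}\notin Q$. It suffices to exchange some $t\in Q\setminus R_j$ for $s$ without decreasing $f(Q)$, since repeated exchanges turn $Q$ into $R_{|Q|}$. Only members of $\mathcal L$ avoiding $R_j$ are affected, so we consider only these.

If one of them contains $s$ and meets $Q$, let $X$ be the smallest such member and take $t\in X\cap Q$. Otherwise let $X=V$ and take any $t\in Q\setminus R_j$. Every member lost in the exchange is a proper subset of $X$ containing $t$. Every member that is a proper subset of $X$ and contains $s$ is gained. The remaining members contain both or neither of $s,t$. By the greedy choice of $s$, the weight gained is at least the weight lost.

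(ii) For each $t\in Q$, take the smallest member that contains $t$ and meets $R$, if there is one. Put one of its elements of $R$ into $R'$. The members containing $t$ form a chain, so $R'$ has the required property. □

The next lemma shows that the discounts have to be repaid only once.

**Lemma 2.** *Let $R\subseteq S$, and let $U$ be any arborescence in $G_R$ with root $r$ that contains $R$. Then Steps 5 and 6 produce a Steiner tree of length at most $d_R(U)+f(S)-f(R)$.*

*Proof.* Let $Z\subseteq V$ be the set reachable from $R\cup\{r\}$ by lower arcs of $d_R$-length zero. Suppose that $Z\ne V$, and choose a minimal $X\in\mathcal L\cup\{V\}$ meeting both $Z$ and $V\setminus Z$. By (b), there is a tight arc $(u,v)$ from $X\cap Z$ to $X\setminus Z$. Any member entered by this arc is a proper subset of $X$ containing $v$. By minimality it avoids $Z$, so it belongs to $\mathcal L_R$. Thus $d_R(u,v)=0$, a contradiction. Hence $Z=V$, and all of $\Gamma$ is reachable from $r$.

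An arc inside a set $X\in\mathcal L_R$ enters only members contained in $X$, and these belong to $\mathcal L_R$. Therefore the tight arcs inside $X$ lie in $\Gamma$, and $\Gamma[X]$ is strongly connected.

Grow a spanning arborescence $B_0$ of $\Gamma$ from $r$, adding one arc at a time from a reached vertex to an unreached vertex. Whenever some member of $\mathcal L_R$ is partly reached, choose the arc inside a minimal such member. By laminarity and minimality, no chosen arc enters a partly reached member. Consequently $B_0$ enters each member of $\mathcal L_R$ exactly once, and
$$\hat d(B)\le\hat d(B_0)=d_R(B_0)+f(S)-f(R)\le d_R(U)+f(S)-f(R).$$

Let $F$ be the set of lower arcs of $B$ that survive the deletions in Step 6. A vertex of $V\setminus S^+$ is incident only with lower arcs. If it survives, it has in-degree one and out-degree at least one. So $d(F)\le d_\pi(F)$ by (1). Identifying the layers therefore gives a subgraph of $G$ of length at most $\hat d(B)$ in which $r$ reaches every terminal. □

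Let $\Phi(R)$ denote the bound in Lemma 2 when $U$ is shortest. To compare it with a Steiner tree $T$, cut $T$ at the vertices of $S^+$ into *full components*. Each of these begins with a single arc out of a vertex of $S^+$, continues through nonterminals, and has terminals as its leaves. Every terminal is a leaf of exactly one full component.

Let $C_1,\ldots,C_p$ be the full components that are not paths. Write $c_i=d(C_i)$, let $Q_i$ be the set of leaves of $C_i$, and put $b_i=|Q_i|-1\ge1$. Then $\sum_i b_i=b(T)$. Set $Q_J=\bigcup_{i\in J}Q_i$ for $J\subseteq\{1,\ldots,p\}$, and $Q=\bigcup_iQ_i$. We have $|Q|\le2b(T)$.

**Lemma 3.** *For every $R\subseteq S$ and $J\subseteq\{1,\ldots,p\}$,*
$$\Phi(R)\le d(T)+\sum_{i\notin J}b_ic_i+f(R\cup Q_J)-f(R).\tag{2}$$
*Moreover,*
$$d(T)\ge\sum_i c_i+f(S)-f(Q).\tag{3}$$

*Proof.* Place the components $C_i$ with $i\in J$ in the upper layer. Place the set $F$ of all other arcs of $T$ in the lower layer. Together with the links, these arcs connect $r$ to all of $S$. Every vertex $v$ of $C_i$ has $\pi(v)\le c_i$, so (1) gives $d_\pi(F)\le d(F)+\sum_{i\notin J}b_ic_i$.

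Let $X$ be a member of positive weight that avoids $Q_J$, and choose $t\in X\cap S$ of least depth in $T$. The full component with leaf $t$ lies in $F$, and its root is outside $X$. Hence some arc of $F$ enters $X$. It follows that
$$0\le d_R(F)\le d(F)+\sum_{i\notin J}b_ic_i-\big(f(S)-f(R\cup Q_J)\big).$$
Adding $\sum_{i\in J}c_i+f(S)-f(R)$ to the second inequality gives (2). Taking $R=\emptyset$ and $J=\{1,\ldots,p\}$ gives (3). □

**Theorem 1.** *If $T$ is a Steiner tree with $b=b(T)$ and $K\ge3b$, then*
$$D_A\le\Big(1+\frac{2b}{K+2b}\Big)d(T).$$
*In particular, if some minimal Steiner tree has $l$ leaves and $K\ge3(l-1)$, then*
$$D_A\le\Big(1+\frac{2(l-1)}{K+2(l-1)}\Big)D_{\rm MIN}.$$

*Proof.* Define
$$\lambda=\min_J\Big(\sum_{i\notin J}b_ic_i+f(R_K\cup Q_J)-f(R_K)\Big).$$
Lemmas 2 and 3 give $D_A\le d(T)+\lambda$, so it suffices to prove
$$\lambda\le\frac{2b}{K+2b}\,d(T).\tag{4}$$
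If $b=0$, then $p=0$ and $\lambda=0$. Otherwise put
$$\tau=a_{K+1},\qquad \kappa=\frac K{2b}\ge\frac32,\qquad \lambda_i=\min\{b_ic_i,\ (b_i+1)\tau\}.$$
Choosing $J=\{i:(b_i+1)\tau\le b_ic_i\}$ shows that $\lambda\le\sum_i\lambda_i$. Choosing $J=\{1,\ldots,p\}$ shows that $\lambda\le f(S)-f(R_K)$. By Lemma 1(i),
$$f(R_K)-f(Q)\ge(K-|Q|)\tau=\sum_i(2\kappa b_i-b_i-1)\tau,$$
and each coefficient in this sum is nonnegative. Now (3) yields
$$d(T)\ge\lambda+\sum_i\big((2\kappa b_i-b_i-1)\tau+c_i\big)\ge\lambda+\sum_i\lambda_i\Big(\frac{2\kappa b_i}{b_i+1}-1+\frac1{b_i}\Big).$$
The coefficient of $\lambda_i$ equals
$$\kappa+(b_i-1)\Big(\frac{\kappa}{b_i+1}-\frac1{b_i}\Big).$$
This is at least $\kappa$, because either $b_i=1$ or $(b_i+1)/b_i\le3/2\le\kappa$. Hence $d(T)\ge(1+\kappa)\lambda$, which is (4).

The last assertion follows because the bound increases with $b$, and $b\le l-1$. □

The Example can be repeated to match this bound exactly.

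**Theorem 2.** *For all integers $l\ge2$ and $K\ge3(l-1)$, there is an instance whose unique minimal Steiner tree has $l$ leaves and on which Algorithm A, for some resolution of ties, gives*
$$\frac{D_A}{D_{\rm MIN}}=1+\frac{2(l-1)}{K+2(l-1)}.$$

*Proof.* Let $b=l-1$. Start with a path of $K-2b$ unit arcs from $r$, all of whose other vertices are terminals. Attach $b$ copies of the Example in succession. The vertex $\rho$ of the first copy is the end of the path, and the vertex $\rho$ of each later copy is the vertex $g$ of the preceding copy.

The minimal tree has length $(K-2b)+4b$. Its leaves are the $b$ vertices $g'$ and the last vertex $g$.

In Step 2, each copy receives the same weights as before, and each terminal of the initial path receives weight 1. Step 3 may choose all $2b$ vertices $g,g'$, with gain 2 each, and then the $K-2b$ path terminals, with gain 1 each. Step 4 may use $w^\circ$ in every copy. Then $D_A=(K-2b)+6b$, and the ratio is $(K+4b)/(K+2b)$. □

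## Approximation Scheme

Taking $K$ of order $l/\varepsilon$ in Theorem 1 gives the ratio $1+\varepsilon$, but the time is exponential in $l/\varepsilon$. We can do better, because at most $2(l-1)$ of the $K$ selected terminals are needed.

**Theorem 3.** *Given an integer $b\ge1$ and $0<\varepsilon\le2/3$, one can compute in time*
$$O\big((9/\varepsilon)^{2b}(m+n\log n)\big)$$
*a Steiner tree of length at most $(1+\varepsilon)d(T)$ for every Steiner tree $T$ with $b(T)\le b$. This includes every Steiner tree with at most $b+1$ leaves.*

*Proof.* If $|S|\le2b$, solve the instance exactly by [4]. Otherwise put $K=\lfloor2b/\varepsilon\rfloor\ge3b$ and perform Steps 1–3. Perform Steps 4–6 with each $2b$-element subset of $R_K$ in the role of $R$, and return the shortest tree found. There are at most $\binom K{2b}\le(e/\varepsilon)^{2b}$ subsets, and each takes time $O(3^{2b}(m+n\log n))$. Since $3e<9$, the time bound follows.

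Fix $T$ with $b(T)\le b$. We have $|Q|\le2b$. By Lemma 1(ii), one of the subsets tried, say $R'$, meets every member of $\mathcal L$ that meets both $Q$ and $R_K$. A member meeting $Q_J$ thus avoids $R'$ exactly when it avoids $R_K$. Hence, for every $J$,
$$f(R'\cup Q_J)-f(R')=f(R_K\cup Q_J)-f(R_K).$$
By (2) and (4),
$$\Phi(R')\le d(T)+\lambda\le\Big(1+\frac{2b}{K+2b}\Big)d(T)\le(1+\varepsilon)d(T).\qquad\square$$

Theorem 3 also applies to undirected graphs with nonnegative vertex weights. Root the instance at a terminal, replace each edge by two arcs, and add the weight of each vertex to the arcs entering it.

When $l$ is large, Step 4 can be replaced by an approximation.

**Corollary.** *Let $\alpha$ be nondecreasing. Suppose that a procedure finds, for each nonempty $R\subseteq S$, a Steiner tree for $(G,r,R)$ within $\alpha(|R|)$ of optimal. With $|S|$ calls and polynomial additional time, one can find a Steiner tree for $(G,r,S)$ within $1+\alpha(2l)$ of optimal, where $l$ is the number of leaves of any minimal Steiner tree.*

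*Proof.* For $K=1,\ldots,|S|$, call the procedure on $R_K$, place its answer in the upper layer with the necessary links, and perform Steps 5 and 6. Keep the shortest result. For $K=\min(2l,|S|)\ge|Q|$, Lemma 1(i) and (3), applied to a minimal tree, give
$$f(S)-f(R_K)\le f(S)-f(Q)\le D_{\rm MIN}.$$
The tree returned for $R_K$ has length at most $\alpha(2l)D_{\rm MIN}$. Lemma 2 completes the proof. □

The ratios of [5, 6, 7] thus become $O(l^\delta)$ in polynomial time, $O(\log^2l/\log\log l)$ in quasi-polynomial time, and $O(\log l)$ in polynomial time on planar graphs.

## Complexity of Exact Solution

The error in Theorem 3 cannot be removed unless FPT = W[1], even for graphs that are nearly acyclic or nearly undirected.

**Theorem 4.** *Suppose that the input includes an upper bound $l$ on the number of leaves of every minimal Steiner tree. Unless FPT = W[1], there is no computable $\gamma$ for which a minimal Steiner tree can be found in time $\gamma(l)n^{O(1)}$. This holds in each of the following cases:*

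(i) *all lengths are 1, and deleting one arc makes $G$ acyclic;*

(ii) *lengths are polynomially bounded integers, and every arc $(u,v)$ has a reverse arc with $d(v,u)\le(1+\eta)d(u,v)$, for any fixed $\eta>0$.*

*Proof.* We reduce from the W[1]-hard problem of finding a clique of size $k\ge3$ in a simple graph $H$. Let $H$ have vertex set $\{1,\ldots,N\}$ and at least one edge, and put $\nu=\binom k2$.

Create the root $h_1=r$ and terminals $h_2,\ldots,h_{k+1},h$, with a unit arc $(h_{k+1},h)$. Add the following parts.

- For each $i\le k$, a *line* $L_i$. This is a path that starts at $h_i$ and visits new terminals $t(i,u,j)$, for $u\in\{1,\ldots,N\}$ and $j\in\{1,\ldots,k\}\setminus\{i\}$, in lexicographic order of $(u,j)$. Its arcs have length $N+1$. The terminals with a given $u$ form *block* $u$.
- For each $i\le k$ and $x\in\{1,\ldots,N\}$, an *exit* of length $1+(k-1)(N-x)$. It runs to $h_{i+1}$ from the vertex of $L_i$ immediately before block $x$.
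- For each pair $i<j$, a terminal $z_{ij}$.
- For each pair $i<j$ and each ordered pair $(u,u')$ of adjacent vertices of $H$, a nonterminal $w(i,j,u,u')$, called a *selector*. It has an arc of length $2N+u+u'$ from $h$, and unit arcs to $z_{ij}$, $t(i,u,j)$ and $t(j,u',i)$.

Let $T$ be a minimal Steiner tree, and let $P$ be its path from $r$ to $h$. Selectors can be entered only from $h$, so $P$ contains none. Hence $P$ follows each line $L_i$ in turn and leaves it immediately before some block $x_i$.

Suppose that $T$ contains a selector for the pair $i<j$ that is not the parent of $z_{ij}$. Delete it, and attach each of its at most two children to the preceding vertex on that child's line. The path $P$ is unaffected, and induction along the lines shows that all terminals remain reachable. The length falls by at least $(2N+u+u')-2N>0$, a contradiction. So $T$ has exactly one selector for each pair. Counting the branching at $h$, at the selectors and at the exits, we find that $T$ has at most $1+(\nu-1)+2\nu+k\le2k^2$ leaves.

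Let $M$ be the total length of the lines plus $k+1+\nu$. For the selector $w(i,j,u,u')$ in $T$, let $\sigma,\sigma'\in\{0,1\}$ indicate whether it is the parent of $t(i,u,j)$ and of $t(j,u',i)$, respectively. Distribute the term $(k-1)(N-x_i)$ of each exit over the $k-1$ pairs containing $i$. This gives
$$d(T)=M+\sum_{i<j}\Big(4N+[u-x_i-N\sigma]+[u'-x_j-N\sigma']\Big),$$
where $u,u',\sigma,\sigma'$ depend on the pair.

If $\sigma=0$, the first bracket is at least $1-N$. If $\sigma=1$, then $t(i,u,j)$ is not on $P$, so $u\ge x_i$. Thus the first bracket is always at least $-N$, with equality only if $u=x_i$. The same reasoning applies to the second bracket. It follows that $D_{\rm MIN}\ge M+2N\nu$, and equality forces $x_1,\ldots,x_k$ to be pairwise adjacent.

Conversely, given a clique $x_1,\ldots,x_k$, use the exits before the blocks $x_i$. Use each selector $w(i,j,x_i,x_j)$ with all three of its children, and attach every other vertex $t(i,u,j)$ to its predecessor. The resulting Steiner tree has length $M+2N\nu$. Hence $D_{\rm MIN}=M+2N\nu$ if and only if $H$ has a clique of size $k$.

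For (i), subdivide each arc into unit arcs using nonterminals. This preserves the lengths and leaves of Steiner trees, and the graph has polynomial size. Every directed cycle passes through the arc $(h_{k+1},h)$.

For (ii), let $\Lambda$ be one more than the total length of the unsubdivided graph, and put $\Delta=\lceil\Lambda/\eta\rceil$. Add $\Delta$ to the length of every arc, and give it a reverse arc of length $\Delta+\Lambda$. Every Steiner tree still needs a selector for each pair, so it has at least $|S|+\nu$ arcs. The old minimal trees have exactly this many arcs, and their new length is less than $(|S|+\nu)\Delta+\Lambda$. Any tree using a reverse arc has at least that length. The minimal trees are therefore unchanged. □

These hardness considerations also limit improvements to the time in Theorem 3. Assume that FPT ≠ W[1].

First, no $(1+\varepsilon)$-approximation can run in time $\gamma(l)(n/\varepsilon)^{O(1)}$. In case (i) we have $D_{\rm MIN}<n$, so $\varepsilon=1/n$ would give a minimal tree.

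Second, none can run in time $(1/\varepsilon)^{l/\omega(l)}n^{O(1)}$ with $\omega$ computable, nondecreasing and unbounded. Here we use a known reduction from $k$-Clique on $N$ vertices to Set Cover with $O(k^2\log N)$ elements and budget $k+\binom k2$ (see the proof of Proposition 3.2 in [16]). Join a root to the sets by unit arcs, and join each set to its elements by arcs of length zero. With the elements as terminals, a bound $l=\Theta(k^2\log N)$ is valid, and $\varepsilon=1/(2k^2)$ decides the instance. The supposed time is polynomial when $\omega(\lceil\log N\rceil)\ge k^3$. Otherwise $N$ is bounded by a computable function of $k$.

Finally, the exceptional arc in Theorem 4(i) is necessary. The proof uses color coding [17].

**Theorem 5.** *If $G$ is acyclic, then, given $b\ge1$, one can compute in time $2^{O(b)}m\log n$ a Steiner tree no longer than any Steiner tree $T$ with $b(T)\le b$.*

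*Proof.* For $t\in S$, let $\mu(t)=\min_{(u,t)\in E}\big(\pi(u)+d(u,t)\big)$. Since $G$ is acyclic, this is the distance to $t$ from $S^+\setminus\{t\}$. Write $\mu(S')=\sum_{t\in S'}\mu(t)$.

Put $q=\min(2b,|S|)$. By [18], in time $2^{O(q)}n\log n$ one can construct $2^{O(q)}\log n$ colorings $\chi:S\to\{1,\ldots,q\}$ such that every set of at most $q$ terminals is colored injectively by one of them.

Fix a coloring. For $v\in V$ and a nonempty set $I$ of colors, let $Y(v,I)$ be the least of the following values, or $+\infty$ if there are none:

- $-\mu(v)$, provided that $v\in S$ and $I=\{\chi(v)\}$;
- $d(v,u)+Y(u,I)$, for $(v,u)\in E$;
- $Y(v,I')+Y(v,I\setminus I')$, for $\emptyset\ne I'\subsetneq I$.

Set $W(\emptyset)=0$. For nonempty $I$, let $W(I)$ be the least of the values $d(s,u)+Y(u,I)$, for arcs $(s,u)$ with $s\in S^+$, and $W(I')+W(I\setminus I')$, for $\emptyset\ne I'\subsetneq I$. Processing the sets by size and the vertices in reverse topological order computes all values in time $O(3^qn+2^qm)$.

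By induction, a finite value $W(I)$ has the form $d(F)-\mu(S')$. Here $S'$ contains exactly one terminal of each color in $I$, and $F$ is a multiset of arcs that contains a path with at least one arc from $S^+$ to each $t\in S'$. For every other terminal $t$, add a path of length $\mu(t)$ from $S^+\setminus\{t\}$. Each terminal is now reachable from a topologically earlier vertex of $S^+$, and hence from $r$. We can thus recover a Steiner tree of length at most $\mu(S)+W(I)$. We do so for the coloring and the set $I$ that minimize this quantity.

Now let $b(T)\le b$, and use the notation of Lemma 3. Some coloring $\chi$ is injective on $Q$. Following the components $C_i$ in the recurrences gives $W(\chi(Q))\le\sum_ic_i-\mu(Q)$. Each $t\in S\setminus Q$ ends its own path component, whose length is at least $\mu(t)$. Therefore $\mu(S)+W(\chi(Q))\le d(T)$. □
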